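\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Fm}{F_{\min}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Frank--Wolfe algorithms for star-convex composite functions:\\ lower bounds and nearly optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
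\maketitle

\begin{abstract}
We consider the minimization of a star-convex sum $f+g$ over a compact convex set, where $f$ has a Lipschitz continuous gradient and $g$ is convex and continuous. For $g=0$, the Frank--Wolfe algorithm is known to have rate $\cO(1/k)$ in objective error and duality gap. We prove that this fails for general $g$, for every algorithm that uses the Frank--Wolfe oracles. In dimension polynomial in $k$, any randomized algorithm that solves $k$ generalized linear subproblems and evaluates $f$, $\nabla f$ and $g$ at $k$ feasible points has worst-case error $\Omega(k^{-1/2})$ and gap $\Omega(k^{-3/4})$. A randomized algorithm that knows the Lipschitz constant and the diameter attains both bounds up to a factor $\log k$. For the Frank--Wolfe algorithm itself, with bounded initial error, the worst-case error and best gap are $\Theta(k^{-1/3})$ and $\Theta(k^{-2/3})$ with Armijo or Lipschitz-based stepsizes, and $\Theta(1/\log k)$ and $\Theta(1/\log^2k)$ with the stepsize $2/(k+2)$.
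\end{abstract}

\section{Introduction}

The Frank--Wolfe algorithm~\cite{FW} minimizes a smooth function over a compact convex set by solving one linear subproblem per iteration. Its standard extension~\cite{BLM,Bach,Beck} treats the composite problem
\[
\min_{x\in\cC}\ F(x):=f(x)+g(x),
\]
where $\nabla f$ is Lipschitz continuous and $g$ is convex, by linearizing $f$ and keeping $g$ in the subproblem. When $f$ is convex, the term $g$ costs nothing. The rate is $\cO(1/k)$ with or without it, and this is optimal for $k$ subproblems in high dimension~\cite{Jaggi,Lan}.

D\'iaz Mill\'an, Ferreira and Ugon~\cite{DFU} showed that, for $g=0$, the rate $\cO(1/k)$ in objective error and duality gap needs only \emph{star-convexity} of the objective, in the sense of~\cite{NP}. They analyze Armijo, Lipschitz-based and diminishing stepsizes. The rate also holds for quasar-convex objectives~\cite{MR} and, relative to cellwise minima, for piecewise star-convex objectives with a concave nonsmooth term~\cite{DFU2}. For composite problems it holds if the smooth part $f$ is itself star-convex towards a solution~\cite{ILH}. We ask what happens under the hypothesis of~\cite{DFU}, namely that \emph{the function being minimized} is star-convex. This hypothesis is enough for the proximal gradient method to have rate $\cO(1/k)$; see Remark~\ref{re:prox}.

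For Frank--Wolfe methods it is not enough, and we determine the loss. The table gives the worst-case orders after $k$ oracle calls, in units of $LD^2$, where $L$ is the Lipschitz constant of $\nabla f$ and $D$ bounds the diameter of $\cC$.
\begin{center}
\begin{tabular}{llll}
\hline
 & error & best gap & \\
\hline
$g=0$, Frank--Wolfe & $\cO(k^{-1})$ & $\cO(k^{-1})$ & \cite{DFU}\\
convex $g$, diminishing stepsize & $\Theta(1/\log k)$ & $\Theta(1/\log^2k)$ & Theorem~\ref{th:dim}\\
convex $g$, Armijo or Lipschitz-based & $\Theta(k^{-1/3})$ & $\Theta(k^{-2/3})$ & Theorem~\ref{th:adapt}\\
convex $g$, every algorithm & $\Omega(k^{-1/2})$ & $\Omega(k^{-3/4})$ & Theorem~\ref{th:lower}\\
convex $g$, Algorithm~\ref{alg:ml} & $\cO(k^{-1/2}\log k)$ & $\cO(k^{-3/4}\log k)$ & Theorem~\ref{th:upper}\\
\hline
\end{tabular}
\end{center}
The third row assumes an initial error of at most $LD^2$, which one unit step ensures. The hard instances depend on $k$. Algorithm~\ref{alg:ml} is randomized and uses $L$ and $D$.

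The main result is the fourth row. It holds in high dimension for randomized algorithms that choose the linear terms of their subproblems freely and evaluate $f$, $\nabla f$ and $g$ at arbitrary feasible points. They have no access to subgradients or proximal maps of $g$. The bound on the error counts only the subproblems. It also has a consequence for $g=0$: if the segments in the definition of star-convexity are replaced by curves arbitrarily close to them, then the error can be of order $k^{-1/2}$ (Corollary~\ref{co:curves}).

To our knowledge, the bounds previously available for this class were the convex lower bound $\Omega(1/k)$ and the non-convex upper bound $\cO(k^{-1/2})$ on the gap~\cite{Ghadimi,JLMZ}. Our lower bound follows the classical plan of revealing one coordinate per call~\cite{NY} and hiding the coordinates by a random rotation~\cite{WS,CDHS}. For recent lower bounds for linear oracles in convex problems, see~\cite{GL,Pokutta}. The new ingredient is a convex function $g$ whose subproblems conceal a slope of order $k^{-1/2}$ for $k$ calls, together with a smooth $f$ that keeps the sum star-convex. The bound on the gap adds a variant of the chain function of~\cite{CDHS}. Algorithm~\ref{alg:ml} combines three known ideas: proximal steps for star-convex problems~\cite{MR}, Frank--Wolfe as an inner solver~\cite{LZ}, and multilevel Monte Carlo estimation of proximal points~\cite{BG,ACJJS}.

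Section~\ref{sec:prelim} collects auxiliary facts. Section~\ref{sec:star} gives examples of star-convex sums and a criterion for recognizing them, and Section~\ref{sec:problem} fixes the problem class and the oracles. Section~\ref{sec:fw} analyzes the three stepsize rules. The lower bound is proved in Section~\ref{sec:lower} and the nearly matching upper bound in Section~\ref{sec:upper}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $e_1,e_2,\dots$ are the coordinate vectors, and $t_+:=\max\{t,0\}$. A convex function is set to $+\infty$ outside its domain. Its conjugate is $\varphi^*(\xi):=\sup_z\{\xi^\top z-\varphi(z)\}$. If $\varphi$ is proper and closed, then $\varphi^{**}=\varphi$, and the conditions $\xi\in\partial\varphi(z)$, $z\in\partial\varphi^*(\xi)$ and $\varphi(z)+\varphi^*(\xi)=\xi^\top z$ are equivalent~\cite[Theorems~12.2 and~23.5]{Rock}. If $\nabla f$ is $L$-Lipschitz continuous on a convex set $\cC$, then
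\begin{equation}\label{eq:taylor}
|f(u)-f(x)-\nabla f(x)^\top(u-x)|\le \tfrac L2\|u-x\|^2,\qquad \forall x,u\in\cC.
\end{equation}
The following lemma is a special case of \cite[Lemma~13.13]{Beck}.

\begin{lemma}\label{le:seq}
Let $A>0$ and $\beta_k=2/(k+2)$. If $a_k\ge0$ and $a_{k+1}\le(1-\beta_k)a_k+\frac A2\beta_k^2$ for all $k\ge0$, then $a_k\le 2A/k$ for all $k\ge1$.
\end{lemma}

We also need a form of the random rotation argument of~\cite{WS,CDHS} in which inner products are revealed exactly. Let $Q$ be a uniformly distributed orthogonal $d\times d$ matrix with columns $q_1,\dots,q_d$, and let $M\le d$. A player makes at most $T<d$ adaptive moves. In a \emph{probe}, the player chooses $a\in\R^d$ and learns $Q^\top a$. In a \emph{disclosure}, the player chooses a new index $i\le M$ and learns $q_i$.

\begin{lemma}\label{le:rot}
Let $\nu>0$. With probability at least $1-MT/((d-T)\nu^2)$, every probe $a$ satisfies $|q_i^\top a|\le\nu\|a\|$ for all $i\le M$ that were not disclosed before it.
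\end{lemma}
\begin{proof}
We may assume that the player is deterministic. Let $V_t$ be the span of the probes and disclosed columns after $t$ moves, and let $P_t$ be the orthogonal projector onto it. The history determines $Q^\top$ on $V_t$. Conditionally on the history, the restriction of $Q^\top$ to $V_t^\perp$ is a uniformly distributed isometry onto $(Q^\top V_t)^\perp$. This follows by induction from rotation invariance, since each move reveals only the image or the preimage of one vector determined by the history.

Let $\Sigma_t$ be the sum of $\|P_tq_i\|^2$ over the undisclosed $i\le M$. It equals $\sum_{i\le M}\|P_tq_i\|^2$ minus the number of disclosures. A move that enlarges $V_t$ by a unit vector $e\perp V_t$ increases the latter sum by $\sum_{i\le M}(q_i^\top e)^2\le1$. Hence a disclosure does not increase $\Sigma_t$. In a probe, $Q^\top e$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-T$, so the expected increase is at most $M/(d-T)$. Thus $\E\max_t\Sigma_t\le MT/(d-T)$. By Markov's inequality, $\max_t\Sigma_t\le\nu^2$ with the stated probability. Since a probe made at move $t$ lies in $V_t$, the claim follows.
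\end{proof}

\section{Star-convex composite functions}\label{sec:star}

We use the same definition as~\cite{NP,DFU}.

\begin{definition}
A function $F$ is \emph{star-convex} in a convex set $\cC$ if it attains its minimum $\Fm$ on $\cC$ and every minimizer $x^*$ satisfies
\begin{equation}\label{eq:star}
F(x+\theta(x^*-x))\le F(x)-\theta\,(F(x)-\Fm),\qquad\forall x\in\cC,\ \forall\theta\in[0,1].
\end{equation}
\end{definition}

In a star-convex sum $f+g$, the curvature of $g$ may compensate for concavity of $f$ along the segments that end at $x^*$.

\begin{example}
Let $f(s,t)=st$ and $g(s,t)=(|s|+|t|)^2$ on $[-1,1]^2$. The sum is homogeneous of degree two and positive away from the origin, so it is star-convex. It is not convex, because it equals $s^2+3st+t^2$ on the positive quadrant. The function $f$ is strictly concave along the line $t=-s$ through the minimizer.
\end{example}

\begin{example}\label{ex:slow}
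For $0<\varepsilon\le1/2$, let $\cC=[0,1]\times[-1,1]$ and
\[
f(s,t)=\varepsilon s-\tfrac12s^2+\tfrac12t^2,\qquad g(s,t)=\tfrac12s^2.
\]
Then $\nabla f$ is $1$-Lipschitz, and $F(s,t)=\varepsilon s+t^2/2$ is even convex, with $\Fm=0$.
\end{example}

Next we give a sufficient condition for star-convexity. Given a reference point $x^*$, we write
\[
\Delta_f(x):=f(x^*)-f(x)-\nabla f(x)^\top(x^*-x),\qquad \Delta_g(x,\xi):=g(x^*)-g(x)-\xi^\top(x^*-x).
\]

\begin{proposition}\label{pr:crit}
Let $f$ be continuously differentiable, let $g$ be convex and Lipschitz continuous on a convex set $\cC$, and let $\mu>0$. Suppose that $-\nabla f(x^*)\in\partial g(x^*)$, and that for every $x\in\cC$ there is $\xi\in\partial g(x)$ with
\[
\Delta_f(x)+\Delta_g(x,\xi)\ge\mu\|x-x^*\|^2 .
\]
Then $F=f+g$ is star-convex in $\cC$, and $F(x)-F(x^*)\ge\mu\|x-x^*\|^2$ for all $x\in\cC$.
\end{proposition}
\begin{proof}
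Fix $x\in\cC$, and put $v=x-x^*$ and $\phi(t)=F(x^*+tv)-F(x^*)$. The function $\phi$ is Lipschitz on $[0,1]$. For almost every $t$ we have $\phi'(t)=(\nabla f(x^*+tv)+\xi)^\top v$ for all $\xi\in\partial g(x^*+tv)$. The hypothesis therefore gives $t\phi'(t)-\phi(t)\ge\mu t^2\|v\|^2$, that is, $(\phi(t)/t)'\ge\mu\|v\|^2$. Integrating,
\[
\phi(1)\ge\phi(t)/t+\mu(1-t)\|v\|^2,\qquad 0<t\le1 .
\]
Since $-\nabla f(x^*)\in\partial g(x^*)$, we have $\liminf_{t\downarrow0}\phi(t)/t\ge0$. Hence $\phi(1)\ge\mu\|v\|^2$, and $x^*$ is the unique minimizer. The display also gives $\phi(t)\le t\phi(1)$, which is~\eqref{eq:star}.
\end{proof}

\section{The optimization problem}\label{sec:problem}

We denote by $\cP(L,D)$ the class of problems
\begin{equation}\label{eq:main}
\min_{x\in\cC}\ F(x):=f(x)+g(x),
\end{equation}
in any dimension $n$, where $\cC\subset\R^n$ is compact and convex with diameter at most $D$, the function $g:\cC\to\R$ is convex and continuous, $f:\R^n\to\R$ is differentiable, and
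\begin{itemize}
\item[{\bf(A)}] $\nabla f$ is $L$-Lipschitz continuous on $\cC$;
\item[{\bf(B)}] $F$ is star-convex in $\cC$.
\end{itemize}
Algorithms use two oracles. The \emph{LO oracle} receives $c\in\R^n$ and returns a point of $\argmin_{u\in\cC}\{c^\top u+g(u)\}=\partial g^*(-c)$. The \emph{evaluation oracle} receives $x\in\cC$ and returns $f(x)$, $\nabla f(x)$ and $g(x)$. We write $p(x)$ for the answer of the LO oracle to $c=\nabla f(x)$, and
\[
\omega(x):=\nabla f(x)^\top(p(x)-x)+g(p(x))-g(x)\le0 .
\]
The number $|\omega(x)|$ is the \emph{duality gap}. For $g=0$ these are the oracle and the gap of~\cite{DFU}, whose analysis rests on the inequality $|\omega(x)|\ge F(x)-\Fm$. In general only the weaker inequality~\eqref{eq:gap} below is available.

\begin{proposition}\label{pr:basic}
For a problem in $\cP(L,D)$, all $x\in\cC$ and all $\theta,\lambda\in[0,1]$,
\begin{align}
|\omega(x)|&\ge\theta\,(F(x)-\Fm)-\tfrac12\theta^2LD^2,\label{eq:gap}\\
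F(x+\lambda(p(x)-x))&\le F(x)-\lambda|\omega(x)|+\tfrac12\lambda^2L\|p(x)-x\|^2.\label{eq:descent}
\end{align}
\end{proposition}
\begin{proof}
Let $u=x+\theta(x^*-x)$. By the definition of $p(x)$ and by~\eqref{eq:taylor},
\[
|\omega(x)|\ge\nabla f(x)^\top(x-u)+g(x)-g(u)\ge F(x)-F(u)-\tfrac L2\|u-x\|^2,
\]
so \eqref{eq:gap} follows from~\eqref{eq:star}. Inequality~\eqref{eq:descent} follows from~\eqref{eq:taylor} and the convexity of $g$.
\end{proof}

In particular, $\omega(x)=0$ implies that $x$ is optimal. Taking $\theta=\lambda=1$ shows that $F(p(x))-\Fm\le LD^2$ for every $x\in\cC$.

\begin{remark}\label{re:prox}
Let $x^+$ minimize $\nabla f(x)^\top u+g(u)+\frac L2\|u-x\|^2$ over $\cC$. By~\eqref{eq:taylor}, $F(x^+)\le F(u)+L\|u-x\|^2$ for all $u\in\cC$. Hence $F(x^+)-\Fm\le(1-\theta)(F(x)-\Fm)+\theta^2LD^2$ for all $\theta\in[0,1]$. By Lemma~\ref{le:seq}, the proximal gradient method has error at most $4LD^2/k$ on $\cP(L,D)$. The slower rates below are thus caused by the LO oracle.
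\end{remark}

\section{Frank--Wolfe algorithm}\label{sec:fw}

This section finds the worst-case orders of the following algorithm under the three stepsize rules of~\cite{DFU}.

\begin{algorithm}[Frank--Wolfe algorithm for problem~\eqref{eq:main}]\label{alg:fw}\
\begin{description}
\item[Step 0.] Take $x^0\in\cC$ and set $k=0$.
\item[Step 1.] Compute $d^k:=p(x^k)-x^k$ and $\omega_k:=\omega(x^k)$. If $\omega_k=0$, stop.
\item[Step 2.] Choose $\lambda_k\in(0,1]$, set $x^{k+1}:=x^k+\lambda_kd^k$, increase $k$ by one and return to Step~1.
\end{description}
\end{algorithm}

\noindent\textbf{Armijo stepsize.} Fix $\beta,\zeta\in(0,1)$ and $\bar\lambda_0=1$. Let $\lambda_k$ be the largest $\lambda\in\{\bar\lambda_k,\beta\bar\lambda_k,\beta^2\bar\lambda_k,\dots\}$ with $F(x^k+\lambda d^k)\le F(x^k)-\zeta\lambda|\omega_k|$. Set $\bar\lambda_{k+1}=\min\{1,\lambda_k/\beta\}$. We have added the cap at $1$ to keep the iterates feasible.

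\medskip
\noindent\textbf{Lipschitz-based stepsize.} Fix $L_0>0$. Let $M_k$ be the smallest number in $\{L_k,2L_k,4L_k,\dots\}$ for which $\lambda_k:=\min\{1,|\omega_k|/(M_k\|d^k\|^2)\}$ satisfies
\[
F(x^k+\lambda_kd^k)\le F(x^k)-\lambda_k|\omega_k|+\tfrac12M_k\lambda_k^2\|d^k\|^2 ,
\]
and set $L_{k+1}=M_k/2$.

\medskip
\noindent\textbf{Diminishing stepsize.} Set $\lambda_k=2/(k+2)$.

\medskip
Since the algorithm stops only at a minimizer, we assume that it runs forever. We use the normalized error and best gap
\[
a_k:=\frac{F(x^k)-\Fm}{LD^2},\qquad b_k:=\min_{0\le j\le k}\frac{|\omega_j|}{LD^2}.
\]

\subsection{Iteration-complexity for Armijo and Lipschitz-based stepsizes}

\begin{lemma}\label{le:steps}
The Armijo stepsize satisfies
\begin{equation}\label{eq:suff}
F(x^{k+1})\le F(x^k)-\zeta\lambda_k|\omega_k|,\qquad\lambda_k\ge\gamma\min\{1,b_k\},
\end{equation}
with $\gamma=\min\{1,2\beta(1-\zeta)\}$. The Lipschitz-based stepsize satisfies~\eqref{eq:suff} with $\zeta=1/2$ and $\gamma=L/\max\{L_0,2L\}$.
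\end{lemma}
\begin{proof}
By~\eqref{eq:descent}, the Armijo test accepts every trial value $\lambda\le2(1-\zeta)|\omega_k|/(LD^2)$. So either $\lambda_k\ge2\beta(1-\zeta)b_k$ or $\lambda_k=\bar\lambda_k$. Since $\bar\lambda_0=1$, $\bar\lambda_k\ge\lambda_{k-1}$ and $b_k\le b_{k-1}$, the claim follows by induction. The Lipschitz-based test accepts every value that is at least $L$, so $M_k\le\max\{L_0,2L\}$ by induction. Finally, $M_k\lambda_k\|d^k\|^2\le|\omega_k|$ gives the decrease with $\zeta=1/2$.
\end{proof}

Whenever we use Example~\ref{ex:slow}, we take $x^0=(1,0)$ and let the LO oracle return an extreme point of its solution set. At a point $(s,t)$ with $s\ge\varepsilon$ it then returns $(s-\varepsilon,\pm1)$, with sign opposite to that of $t$ if $t\neq0$, and
\begin{equation}\label{eq:exgap}
|\omega(s,t)|=\tfrac12\varepsilon^2+|t|(1+|t|).
\end{equation}

\begin{theorem}\label{th:adapt}
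Let Algorithm~\ref{alg:fw} use stepsizes satisfying~\eqref{eq:suff}, with $\zeta,\gamma\in(0,1]$, and let $k\ge2$.
\begin{itemize}
\item[(i)] For every problem in $\cP(L,D)$ with $a_0\le1$, we have $a_k\le Kk^{-1/3}$ and $b_k\le Kk^{-2/3}$, where $K$ depends only on $\zeta\gamma$.
\item[(ii)] In Example~\ref{ex:slow} with $\varepsilon=(\zeta/(16k))^{1/3}$, we have $F(x^j)-\Fm\ge\varepsilon/2$ and $|\omega_j|\ge\varepsilon^2/2$ for all $j\le k$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The sequence $a_j$ is nonincreasing and at most $1$. Taking $\theta=a_i$ in~\eqref{eq:gap} for each $i\le j$ gives $b_j\ge a_j^2/2$. By~\eqref{eq:suff}, $a_{j+1}\le a_j(1-\zeta\gamma a_j^3/4)$. Since $(1-t)^{-3}\ge1+3t$, we get $a_{j+1}^{-3}\ge a_j^{-3}+3\zeta\gamma/4$, and so $a_j^3\le4/(3\zeta\gamma j)$. Summing~\eqref{eq:suff} from $\ell=\lfloor k/2\rfloor$ to $k$ gives $\frac12\zeta\gamma k\,b_k\min\{1,b_k\}\le a_\ell$, which yields the bound on $b_k$.

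(ii) Write $x^j=(s_j,t_j)$. By~\eqref{eq:exgap}, it suffices to show that $s_j\ge1/2$ for $j\le k$. Suppose that $s_i\ge1/2$ for all $i<j$. For these $i$,
\[
0\le F(x^i)-F(x^{i+1})=\lambda_i\bigl(\varepsilon^2+|t_i|(1+|t_i|)\bigr)-\tfrac12\lambda_i^2(1+|t_i|)^2\le2\lambda_i|\omega_i|-\tfrac12\lambda_i^2 .
\]
Thus $|\omega_i|\ge\lambda_i/4$, and~\eqref{eq:suff} gives $\frac\zeta4\sum_{i<j}\lambda_i^2\le F(x^0)-\Fm=\varepsilon$. By the Cauchy--Schwarz inequality, $s_j=1-\varepsilon\sum_{i<j}\lambda_i\ge1-\varepsilon\sqrt{4k\varepsilon/\zeta}=1/2$.
\end{proof}

\subsection{Iteration-complexity for the diminishing stepsize}

Let $S_k:=\sum_{j<k}2/(j+2)$, so that $S_k=\Theta(\log k)$ for $k\ge2$.

\begin{theorem}\label{th:dim}
Let Algorithm~\ref{alg:fw} use the diminishing stepsize, and let $k\ge2$.
\begin{itemize}
\item[(i)] For every problem in $\cP(L,D)$, we have $a_k\le K/\log k$ and $b_k\le K/\log^2k$, where $K$ is an absolute constant.
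\item[(ii)] In Example~\ref{ex:slow} with $\varepsilon=1/(2S_k)$, we have $F(x^j)-\Fm\ge\varepsilon/2$ and $|\omega_j|\ge\varepsilon^2/2$ for all $j\le k$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By Proposition~\ref{pr:basic}, $a_{j+1}\le(1-\theta\lambda_j)a_j+\frac12\lambda_j\theta^2+\frac12\lambda_j^2$ for $\theta\in[0,1]$. Take $\theta=(S_j+S_{j+1})/S_{j+1}^2\le2/S_{j+1}$. This is at most $1$, because it equals $1$ for $j=0$ and $24/25$ for $j=1$, and $S_3>2$. We obtain
\[
S_{j+1}^2a_{j+1}\le S_j^2a_j+2\lambda_j+\tfrac12S_{j+1}^2\lambda_j^2 .
\]
The last term is summable and $S_0=0$, so $S_k^2a_k\le2S_k+\cO(1)$. Next, summing~\eqref{eq:descent} from $\ell=\lceil\sqrt k\rceil$ to $k$ gives
\[
b_k\sum_{j=\ell}^k\lambda_j\le a_\ell+\tfrac12\sum_{j\ge\ell}\lambda_j^2=\cO(1/\log k),
\]
and the sum on the left is $\Omega(\log k)$.

(ii) By induction, the first coordinate of $x^j$ is $1-\varepsilon S_j\ge1/2$. Now use~\eqref{eq:exgap}.
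\end{proof}

\section{A lower bound for all algorithms}\label{sec:lower}

Example~\ref{ex:slow} is easy for an algorithm that may choose its LO queries freely. In this section we construct problems that are hard for every such algorithm. An algorithm is any measurable rule, possibly randomized, that selects each query and the final output from the previous answers. It may know $\cC$, $L$ and $D$. The LO oracle returns the solution of least norm.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Let $L,D>0$ and let $k,N\ge1$ be integers. There exist a product $\cC$ of two Euclidean balls, of dimension polynomial in $k$ and $N$, and a distribution on problems in $\cP(L,D)$ with feasible set $\cC$, such that the output $\hat x\in\cC$ of any algorithm making at most $k$ LO calls and $N$ evaluation calls satisfies, with probability at least $0.99$,
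\[
F(\hat x)-\Fm\ge\frac{c_0LD^2}{\sqrt k}\qquad\text{and}\qquad|\omega(\hat x)|\ge\frac{c_0LD^2}{k^{1/4}\sqrt N}.
\]
\end{theorem}

The construction has three stages. The first hides the minimizer from the LO oracle. The second extends the problem to a ball, so that very long query vectors reveal nothing. The third adds a variable that keeps the gap large.

\subsection{Hiding the minimizer}

Set
\[
m:=2k,\qquad r:=\frac1{\sqrt m},\qquad\delta:=\frac r{256},\qquad\tau:=\frac{\delta r}2 .
\]
The variable is $z=(x,y)\in\R^d\times\R^d$, where $d\ge m+N+1$ will be chosen later. The minimizer, and the reference point for $\Delta$, will be $z^*:=(\bar x,0)$, where $\bar x:=r(e_1+\dots+e_m)$ is a unit vector. For $0\le j\le m$, let $K_j$ be the set of $(x,y)$ such that
\[
x,y\in\operatorname{span}\{e_1,\dots,e_j\},\qquad0\le x_i\le r\ \text{ and }\ y_i\ge0\ \text{ for all }i,\qquad\|y\|\le1 .
\]
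Put $E_j:=K_{j-1}+(0,e_j)$ for $1\le j\le m$, and $E_{m+1}:=K_m$. With
\[
q(x):=\tfrac12\|x-\delta\bar x\|^2,\qquad\eta_j:=\delta^2r^2(m+1-j),
\]
let $G_j$ equal $q(x)-\eta_j$ on $E_j$ and $+\infty$ elsewhere. Let $G$ be the convex hull of $G_1,\dots,G_{m+1}$:
\begin{equation}\label{eq:G}
G(z):=\min\Bigl\{\sum_{j}\alpha_j\bigl(q(x^j)-\eta_j\bigr):\ z=\sum_j\alpha_j(x^j,y^j),\ (x^j,y^j)\in E_j,\ \alpha_j\ge0,\ \sum_j\alpha_j=1\Bigr\}.
\end{equation}
By compactness, $G$ is closed and the minimum is attained on its domain. The domain lies in the ball $\|z\|\le2$, and $G^*=\max_jG_j^*$. The smooth part is
\[
f_0(z):=-\frac{1-\delta}2\|x\|^2+\|y\|^2+\frac12\sum_{i=1}^m(y_i-x_i-\tau)_+^2+(\|z\|-2)_+^2 ,
\]
whose gradient is $6$-Lipschitz on $\R^{2d}$.

The idea is as follows. The first term of $f_0$ cancels almost all the curvature of $q$ and leaves a slope of order $\delta$ towards $\bar x$. In an LO subproblem the curvature is not cancelled, so this slope is worth only $\delta^2/2$. The small offsets $\eta_j\le\delta^2$ then make the oracle prefer a set $E_j$ that shows just one new coordinate. The offsets damage star-convexity at averages of points from many sets $E_j$, and the third term of $f_0$ repairs this damage.

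\begin{lemma}\label{le:chain}
Let $1\le j\le m$ and $\xi=(a,b)$, with $|a_i|,|b_i|\le\delta^2r^2/16$ for $j\le i\le m$. Then every $(x,y)\in\partial G^*(\xi)$ has $x,y\in\operatorname{span}\{e_1,\dots,e_j\}$.
\end{lemma}
\begin{proof}
For $\ell\le m$ we have
\[
G_\ell^*(\xi)=\eta_\ell-\frac{\delta^2}2+b_\ell+\Bigl(\sum_{i<\ell}(b_i)_+^2\Bigr)^{1/2}+\sum_{i<\ell}\max_{0\le s\le r}\Bigl\{(a_i+\delta r)s-\frac{s^2}2\Bigr\}.
\]
The same formula holds for $\ell=m+1$ without the term $b_\ell$. Hence, for $j\le\ell\le m$,
\[
G_{\ell+1}^*(\xi)-G_\ell^*(\xi)\le\delta^2r^2\Bigl(-1+\frac3{16}+\frac12\Bigl(\frac{17}{16}\Bigr)^2\Bigr)<0 .
\]
So only indices $\ell\le j$ attain $\max_\ell G_\ell^*(\xi)$, and $\partial G^*(\xi)$ lies in the convex hull of $E_1\cup\dots\cup E_j$.
\end{proof}

We now bound $\Delta_{f_0}$ term by term. Put $S(z):=\sum_{i\le m}(y_i-x_i-\tau)_+$. If $s=y_i-x_i>\tau$, then the $i$-th summand of the third term of $f_0$ contributes $(s-\tau)(r+s)-\frac12(s-\tau)^2\ge r(s-\tau)$. If $s=\|z\|>2$, then the fourth term contributes at least $2(s-2)(s-1)-(s-2)^2=s(s-2)$, because $\|z^*\|=1$. Otherwise these contributions vanish. Therefore
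\begin{equation}\label{eq:Df}
\Delta_{f_0}(z)\ge-\frac{1-\delta}2\|x-\bar x\|^2+\|y\|^2+rS(z)+\|z\|(\|z\|-2)_+ .
\end{equation}
The next lemma is the central estimate.

\begin{lemma}\label{le:core}
The vector $\xi^*:=-\nabla f_0(z^*)=((1-\delta)\bar x,0)$ belongs to $\partial G(z^*)$. Moreover, whenever $\xi\in\partial G(z)$,
\[
\Delta_{f_0}(z)+\Delta_G(z,\xi)\ge\frac\delta8\|z-z^*\|^2 .
\]
\end{lemma}
\begin{proof}
Note that $\xi^*=(\nabla q(\bar x),0)$. For $z\in E_j$ the coordinates $x_j,\dots,x_m$ vanish, so
\[
G_j(z)-q(\bar x)-(\xi^*)^\top(z-z^*)=\tfrac12\|x-\bar x\|^2-\eta_j\ge(m+1-j)r^2(\tfrac12-\delta^2)\ge0 .
\]
Since $z^*\in E_{m+1}$, it follows that $G(z^*)=q(\bar x)$ and $\xi^*\in\partial G(z^*)$.

Now let $\xi\in\partial G(z)$, and put $\rho:=\|x-\bar x\|\le1$. If $\|y\|\ge1$, then $\Delta_G\ge0$ and~\eqref{eq:Df} give $\Delta_{f_0}+\Delta_G\ge\frac\delta2\rho^2+\frac12\|y\|^2$, which suffices.

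Assume from now on that $\|y\|<1$. Then the segment from $z$ to $z^*$ lies in $K_m$, where $G\le q$. In particular, $\varepsilon:=q(x)-G(z)\ge0$. For $\theta=\delta/2$,
\[
G(z)+\theta\xi^\top(z^*-z)\le q(x+\theta(\bar x-x))=(1-\theta)q(x)+\theta q(\bar x)-\tfrac12\theta(1-\theta)\rho^2 .
\]
Rearranging gives $\Delta_G(z,\xi)\ge\frac12(1-\theta)\rho^2-\varepsilon/\theta$. Together with~\eqref{eq:Df}, this yields
\begin{equation}\label{eq:deficit}
\Delta_{f_0}(z)+\Delta_G(z,\xi)\ge\frac\delta4\rho^2+\|y\|^2+rS(z)-\frac{2\varepsilon}\delta .
\end{equation}

Take an optimal decomposition of $z$ in~\eqref{eq:G}, and put $A_i:=\alpha_1+\dots+\alpha_i$ and $A:=A_m$. Since $q$ is quadratic, $\varepsilon=\sum_j\alpha_j\eta_j-\frac12\sum_j\alpha_j\|x^j-x\|^2$. Here $\sum_j\alpha_j\eta_j=\delta^2r^2\sum_{i\le m}A_i$, and $x^j_i=0$ for $j\le i$. Hence
\begin{equation}\label{eq:eps}
0\le\varepsilon\le\sum_{i=1}^mA_i\bigl(\delta^2r^2-\tfrac12x_i^2\bigr).
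\end{equation}
We bound the bracket in two ways. First, it is negative if $x_i\ge2\delta r$, and otherwise $r^2\le2(r-x_i)^2$. So it is at most $2\delta^2(r-x_i)^2$, and
\begin{equation}\label{eq:eps2}
2\varepsilon/\delta\le4A\delta\rho^2 .
\end{equation}
If $A\le1/32$, the claim follows from~\eqref{eq:deficit} and~\eqref{eq:eps2}.

Let $A>1/32$. The bracket in~\eqref{eq:eps} is also at most $\delta r(\frac32\delta r-x_i)$, because $(x_i-\delta r)^2\ge0$. Since the sum in~\eqref{eq:eps} is nonnegative,
\[
\sum_{i=1}^mA_i(x_i+\tau)\le2\delta r\sum_{i=1}^mA_i\le2\delta rmA=\frac A{128}.
\]
On the other hand $y_i\ge\alpha_i$, so $\sum_{i\le m}A_iy_i\ge\sum_{i\le m}A_i\alpha_i\ge A^2/2$. Consequently,
\[
A\,S(z)\ge\sum_{i=1}^mA_i(y_i-x_i-\tau)\ge\frac{A^2}2-\frac A{128}\ge\frac{A^2}4 .
\]
Thus $rS(z)\ge rA/4=64A\delta\ge2\varepsilon/\delta$ by~\eqref{eq:eps2}, and the claim follows from~\eqref{eq:deficit}.
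\end{proof}

\subsection{Extension to a ball}

We extend $G$ by modifying its conjugate. Put $\kappa:=\delta/300$, $R_0:=1+10/\kappa$, $R_1:=3R_0+2$ and $\varphi(s):=\int_0^s\min\{\kappa(t-1)_+,10\}\,dt$. Define
\begin{equation}\label{eq:H}
H(\xi):=\max\bigl\{G^*(\xi),\,3(\|\xi\|-R_0)-1\bigr\}+\varphi(\|\xi\|),\qquad g_0:=H^* .
\end{equation}
The function $H$ is finite and convex, so $g_0^*=H$. From $G(0)\le\delta^2/2$ and $G\ge-\delta^2$ we get $-1<G^*(\xi)\le2\|\xi\|+1$. Hence the first entry of the maximum is strictly larger when $\|\xi\|\le R_0$, and $H(\xi)=13\|\xi\|-\text{const}$ when $\|\xi\|\ge R_1$. It follows that the domain of $g_0$ is the ball $\|z\|\le13$. For $z$ in this ball, the supremum defining $g_0(z)$ is attained at some $\xi$ with $\|\xi\|\le R_1$. So $g_0$ is Lipschitz continuous and subdifferentiable on the whole ball.

\begin{lemma}\label{le:ext}
We have $-\nabla f_0(z^*)\in\partial g_0(z^*)$. Moreover, whenever $\xi\in\partial g_0(z)$,
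\[
\Delta_{f_0}(z)+\Delta_{g_0}(z,\xi)\ge\frac\delta{32}\|z-z^*\|^2 .
\]
\end{lemma}
\begin{proof}
We have $H\ge G^*$, with equality on the unit ball, which contains $\xi^*$. So $z^*\in\partial G^*(\xi^*)$ implies $z^*\in\partial H(\xi^*)$. This proves the first claim and shows that $g_0(z^*)=G(z^*)$.

Let $\xi\in\partial g_0(z)$, that is, $z\in\partial H(\xi)$. Then $z=v+e$, where $v$ is a subgradient at $\xi$ of the maximum in~\eqref{eq:H}, and $e$ is a multiple of $\xi$ with $\|e\|=\varphi'(\|\xi\|)$. Note that $\|v\|\le3$.

If $\|\xi\|>R_0$, then $\|e\|=10$ and $\|z\|\ge7$. Hence $\|z\|(\|z\|-2)\ge\frac12(\|z\|+1)^2\ge\frac12\|z-z^*\|^2$, and~\eqref{eq:Df} gives $\Delta_{f_0}(z)\ge\frac\delta2\|z-z^*\|^2$. As $\Delta_{g_0}\ge0$, the claim holds.

If $\|\xi\|\le R_0$, then $\xi\in\partial G(v)$ and $\varphi(\|\xi\|)=\|e\|^2/(2\kappa)$. Therefore
\[
\Delta_{g_0}(z,\xi)=g_0(z^*)+H(\xi)-\xi^\top z^*=\Delta_G(v,\xi)+\frac{150}\delta\|e\|^2 .
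\]
Also, by~\eqref{eq:taylor},
\begin{align*}
\Delta_{f_0}(z)-\Delta_{f_0}(v)&=\bigl[f_0(v)-f_0(z)-\nabla f_0(z)^\top(v-z)\bigr]+\bigl(\nabla f_0(v)-\nabla f_0(z)\bigr)^\top(z^*-v)\\
&\ge-3\|e\|^2-6\|e\|\,\|v-z^*\|\ge-\Bigl(3+\frac{144}\delta\Bigr)\|e\|^2-\frac\delta{16}\|v-z^*\|^2 .
\end{align*}
Adding these relations and applying Lemma~\ref{le:core} at $v$, we obtain
\[
\Delta_{f_0}(z)+\Delta_{g_0}(z,\xi)\ge\frac\delta{16}\|v-z^*\|^2+\Bigl(\frac6\delta-3\Bigr)\|e\|^2\ge\frac\delta{32}\|z-z^*\|^2 .\qedhere
\]
\end{proof}

\subsection{Keeping the gap large}

Lemma~\ref{le:ext} leaves a slack of order $\delta$ away from $z^*$. We spend it on a non-convex chain, modelled on that of~\cite{CDHS}, in a new variable $w\in\R^d$. Fix a nondecreasing $C^2$ function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\Phi(t):=7+4\arctan t$, so that $\Phi>0$ and $\Phi'>0$ everywhere, and $\Phi'\ge2$ on $[-1,1]$. For $\sigma>0$, put $s_0:=1$, $s_i:=w_{m+i}/\sigma$ and
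\[
h(z,w):=\sigma^2\,\Psi\bigl(8\|z-z^*\|^2\bigr)\sum_{i=1}^{N+1}\Psi(s_{i-1})\Phi(s_i).
\]
The functions $\Psi$, $\Phi$ and $z\mapsto\Psi(8\|z-z^*\|^2)$ are bounded together with their first two derivatives, and the Hessian of the sum is tridiagonal. Hence there is an absolute constant $K\ge1$ such that, whenever $\sigma^2(N+1)\le1$,
\begin{equation}\label{eq:h}
|h|+|\nabla_zh^\top(z-z^*)|\le K\sigma^2(N+1),\qquad\|\nabla_wh\|\le K\sigma\sqrt{N+1},\qquad\|\nabla^2h\|\le K .
\end{equation}
We take $\sigma:=\frac1{64K}\sqrt{\delta/(N+1)}$ and define the \emph{standard instance} in $\R^{3d}$ by
\begin{gather*}
\cC:=\{(z,w):\|z\|\le13,\ \|w\|\le1\},\\
f(z,w):=f_0(z)+\tfrac12\|w\|^2-h(z,w),\qquad g(z,w):=g_0(z).
\end{gather*}

\begin{lemma}\label{le:inst}
The standard instance belongs to $\cP(K+6,27)$, and $F(z,w)-\Fm\ge\frac\delta{64}\|z-z^*\|^2$ on $\cC$.
\end{lemma}
\begin{proof}
The bounds on the Lipschitz constant and the diameter are immediate. Take $(z^*,0)$ as the reference point. If $\|z-z^*\|^2\le1/16$, then $h$ and $\nabla h$ vanish at $(z,w)$, so $\Delta_h=0$. Otherwise, by~\eqref{eq:h},
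\[
|\Delta_h|\le K\sigma^2(N+1)+K\sigma\sqrt{N+1}\,\|w\|\le2K^2\sigma^2(N+1)+\tfrac14\|w\|^2\le\frac\delta{64}\|z-z^*\|^2+\tfrac14\|w\|^2 .
\]
For $\xi\in\partial g_0(z)$ we have $(\xi,0)\in\partial g(z,w)$. With this subgradient, Lemma~\ref{le:ext} gives $\Delta_f+\Delta_g\ge\frac\delta{64}\|z-z^*\|^2+\frac14\|w\|^2$. Since $-\nabla f(z^*,0)=(\xi^*,0)\in\partial g(z^*,0)$, Proposition~\ref{pr:crit} applies with $\mu=\delta/64$.
\end{proof}

\subsection{Proof of the lower bound}

Let $\nu:=\min\{\delta^2r^2/(16R_1),\sigma/2\}$, and note that $26\nu\le\tau\le r$. Put $M:=m+N+1$ and $I_{j,\ell}:=\{1,\dots,j\}\cup\{m+1,\dots,m+\ell\}$. A vector $u\in\R^{3d}$ consists of three \emph{blocks} in $\R^d$. We call $u$ \emph{$(j,\ell)$-blind} if each of its blocks $a$ satisfies $|a_i|\le\nu\|a\|$ for all $i\le M$ outside $I_{j,\ell}$.

\begin{lemma}\label{le:blind}
Let $u$ be $(j,\ell)$-blind, with $0\le j\le k$ and $0\le\ell\le N$. The following hold for the standard instance.
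\begin{itemize}
\item[(i)] Each block of the answer of the LO oracle to $u$ lies in the span of the blocks of $u$ and the vectors $e_i$ with $i\in I_{j+1,\ell}$.
\item[(ii)] If $u\in\cC$, then each block of $\nabla f(u)$ lies in the span of the blocks of $u$ and the vectors $e_i$ with $i\in I_{j,\ell+1}$.
\item[(iii)] If $u\in\cC$, then $F(u)-\Fm\ge\delta/512$ and $|\omega(u)|\ge\sigma/2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Write $u=-(\xi,\xi')$ with $\xi\in\R^{2d}$. The $w$-part of the answer is a multiple of $\xi'$, and the $z$-part belongs to $\partial H(\xi)$. If $\|\xi\|>R_1$, the $z$-part is $13\xi/\|\xi\|$. Otherwise $\xi$ satisfies the hypothesis of Lemma~\ref{le:chain} with $j+1$ in place of $j$. By~\eqref{eq:H}, every element of $\partial H(\xi)$ is a linear combination of $\xi$ and an element of $\partial G^*(\xi)$, so the claim follows.

(ii) Write $u=(x,y,w)$. For $j<i\le m$ we have $|x_i|,|y_i|\le13\nu\le\tau/2$, so $(y_i-x_i-\tau)_+=0$. Thus $\nabla f_0(z)$ has the required form. Moreover,
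\begin{equation}\label{eq:far}
\|z-z^*\|^2\ge(m-k)(r/2)^2=1/8 .
\end{equation}
Hence $\Psi(8\|z-z^*\|^2)=1$, $\nabla_zh=0$, and
\begin{equation}\label{eq:dh}
\frac{\partial h}{\partial w_{m+i}}=\sigma\bigl(\Psi(s_{i-1})\Phi'(s_i)+\Psi'(s_i)\Phi(s_{i+1})\bigr),\qquad 1\le i\le N+1,
\end{equation}
where the last product is absent for $i=N+1$. Since $|s_i|\le1/2$ for $i>\ell$, this derivative vanishes for $i>\ell+1$.

(iii) The first bound follows from~\eqref{eq:far} and Lemma~\ref{le:inst}. For the second, put $a:=\nabla_wf(u)=w-\nabla_wh$. Since $s_{N+1}\le1/2$, there is a first index $i\ge1$ with $s_i<1$. For this index $\Psi(s_{i-1})=1$, so~\eqref{eq:dh} gives $a_{m+i}\le\sigma(s_i-\Phi'(s_i))$. This is at most $-\sigma$, both when $s_i\le-1$ and when $|s_i|<1$. Thus $\|a\|\ge\sigma$. Varying only $w$ in the LO subproblem shows that $|\omega(u)|\ge a^\top w+\|a\|$. If $\|w\|\le1/2$, this is at least $\|a\|/2$. If $\|w\|>1/2$, then $a^\top w\ge0$, because $\|\nabla_wh\|\le1/2$ by~\eqref{eq:h}.
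\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $T:=4(k+N)+3$ and $d:=T+\lceil100MT/\nu^2\rceil$, which is polynomial in $k$ and $N$. Let $Q$ be a uniformly distributed orthogonal $d\times d$ matrix, acting blockwise on $\R^{3d}$. Consider the problem with data $f(Q^\top\cdot)$ and $g(Q^\top\cdot)$. Its feasible set is $\cC$ for every $Q$. Its answers to a query $u$ are the answers of the standard instance to $Q^\top u$, with the vector part multiplied by $Q$.

Given an algorithm, the player of Lemma~\ref{le:rot} simulates it as follows. After $j$ LO calls and $\ell$ evaluation calls, the disclosed indices are those of $I_{j,\ell}$. When the algorithm produces its next query or its output $u$, the player probes the three blocks of $u$, and gives up if $Q^\top u$ is not $(j,\ell)$-blind. Otherwise, the player discloses the index $j+1$ for an LO call, or $m+\ell+1$ for an evaluation call, and computes the answer of the standard instance to $Q^\top u$. By Lemma~\ref{le:blind}(i) and (ii), the blocks of this answer are linear combinations of vectors whose images under $Q$ are known. So the player can supply the exact answer of the rotated problem.

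The player makes at most $T$ moves. By Lemma~\ref{le:rot}, with probability at least $0.99$ the player never gives up. In that case Lemma~\ref{le:blind}(iii) shows that the output has error at least $\delta/512=\Omega(k^{-1/2})$ and gap at least $\sigma/2=\Omega(k^{-1/4}N^{-1/2})$.

Finally, dilate the space by the factor $t=D/27$ and multiply both functions by $Lt^2/(K+6)$. The resulting problems lie in $\cP(L,D)$ and have equivalent oracles. Errors and gaps are multiplied by $Lt^2/(K+6)$.
\end{proof}

\subsection{A consequence for smooth constrained problems}

We return to the case $g=0$. Let $\tilde f$ have a unique minimizer $u^*$ on $\tilde\cC$. We call $\tilde f$ \emph{star-convex along $\varepsilon$-straight curves} if for each $u\in\tilde\cC$ there is a continuous curve $(u_\theta)_{0\le\theta\le1}$ in $\tilde\cC$ with
\[
\|u_\theta-(1-\theta)u-\theta u^*\|\le\varepsilon\,\theta(1-\theta)\|u-u^*\|^2,\qquad\tilde f(u_\theta)\le(1-\theta)\tilde f(u)+\theta\tilde f(u^*).
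\]
For $\varepsilon=0$ this is star-convexity, and the error $\cO(LD^2/k)$ is attainable by~\cite{DFU}.

\begin{corollary}\label{co:curves}
Let $L,D,\varepsilon>0$ and $k,N\ge1$. There is a distribution on pairs $(\tilde f,\tilde\cC)$ with the following properties. The set $\tilde\cC$ is compact and convex with diameter at most $3D$, the gradient of $\tilde f$ is $L$-Lipschitz, and $\tilde f$ is star-convex along $\varepsilon$-straight curves. If an algorithm accesses the pair only through $k$ linear minimizations over $\tilde\cC$ and $N$ evaluations of $(\tilde f,\nabla\tilde f)$ at feasible points, then with probability at least $0.99$ its output is infeasible or has error at least $c_0LD^2/\sqrt k$.
\end{corollary}
\begin{proof}
Take the problems of Theorem~\ref{th:lower} for $k$ LO calls and $N+k$ evaluations. Choose $R\ge L/(2\varepsilon)$ so that $|g|\le RD$ on $\cC$ for all of them, and put
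\[
\tilde\cC:=\{(x,t):x\in\cC,\ g(x)/R\le t\le D\},\qquad\tilde f(x,t):=f(x)+Rt .
\]
Then $\tilde f(x,t)\ge F(x)$ on $\tilde\cC$, and the unique minimizer is $(x^*,t^*)$ with $t^*=g(x^*)/R$. Given $(x,t)\in\tilde\cC$, let $x_\theta=(1-\theta)x+\theta x^*$ and
\[
t_\theta:=(1-\theta)t+\theta t^*-\tfrac1R\bigl(f(x_\theta)-(1-\theta)f(x)-\theta f(x^*)\bigr)_+ .
\]
Clearly $t_\theta\le D$. The inequality $g(x_\theta)\le Rt_\theta$ follows from the convexity of $g$ if the last term vanishes, and from~\eqref{eq:star} otherwise. The bound on $\tilde f(x_\theta,t_\theta)$ holds by construction. By~\eqref{eq:taylor}, the last term has absolute value at most $\frac L{2R}\theta(1-\theta)\|x-x^*\|^2$, as required.

For $c'>0$, minimizing $c^\top x+c't$ over $\tilde\cC$ takes one LO call, with input $Rc/c'$, and one evaluation of $g$. For $c'\le0$, a solution is $(x,D)$, where $x$ minimizes $c^\top x$ over the known set $\cC$. With this oracle for $\tilde\cC$, the claim follows from Theorem~\ref{th:lower}.
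\end{proof}

The gradients in this corollary have norm at least $R$, which grows as $\varepsilon\to0$. The corollary concerns guarantees in terms of $L$ and $D$, and does not exclude ones that also depend on the size of the gradient.

\section{A nearly optimal algorithm}\label{sec:upper}

For $z\in\R^n$, let $F_z(x):=F(x)+L\|x-z\|^2$. Its smooth part $f+L\|\cdot-z\|^2$ is $L$-strongly convex on $\cC$ and has a $3L$-Lipschitz gradient. Let $y_m(z)$ be the $m$-th iterate of Algorithm~\ref{alg:fw}, with the diminishing stepsize, applied to $F_z$ from a fixed point $x^0\in\cC$. We omit the stopping test and regard the LO oracle as a fixed map. Computing $y_1(z),\dots,y_m(z)$ takes $m$ calls to each oracle.

\begin{lemma}\label{le:inner}
For a problem in $\cP(L,D)$, all $z\in\R^n$ and all $m\ge1$, the points $y_m=y_m(z)$ satisfy
\[
\|y_{2m}-y_m\|^2\le\frac{35D^2}m,\qquad F(y_m)-\Fm\le2L(z-y_m)^\top(y_m-x^*)+\frac{7LD^2}{\sqrt m}.
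\]
\end{lemma}
\begin{proof}
Since the smooth part of $F_z$ is convex, the gap for $F_z$ dominates the error. So~\eqref{eq:descent} and Lemma~\ref{le:seq} give the classical bound $F_z(y_m)-\min_\cC F_z\le6LD^2/m$. By strong convexity, $y_m$ is within distance $D\sqrt{12/m}$ of the minimizer of $F_z$. The first inequality follows, as $(\sqrt{12}+\sqrt6)^2\le35$. Next, by~\eqref{eq:star}, for $\theta\in(0,1]$,
\begin{align*}
-\frac{6LD^2}m&\le F_z(y_m+\theta(x^*-y_m))-F_z(y_m)\\
&\le-\theta(F(y_m)-\Fm)+2L\theta(z-y_m)^\top(y_m-x^*)+\theta^2LD^2 .
\end{align*}
Taking $\theta=1/\sqrt m$ gives the second inequality.
\end{proof}

Computing $y_m(z)$ with large $m$ at every step would be too expensive. We replace it by the multilevel estimator of~\cite{BG,ACJJS}.

\begin{algorithm}[Multilevel Frank--Wolfe algorithm]\label{alg:ml}\
\begin{description}
\item[Step 0.] Take an integer $J\ge1$. Set $T:=2^J$, $\alpha:=1/\sqrt{70JT}$ and $z^0:=x^0$.
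\item[Step 1.] For $t=0,\dots,T-1$, independently draw an integer $i\ge1$ with probability $2^{-i}$, and set
\[
\hat y^t:=\begin{cases}y_1(z^t)+2^i\bigl(y_{2^i}(z^t)-y_{2^{i-1}}(z^t)\bigr),&i\le J,\\ y_1(z^t),&i>J,\end{cases}\qquad z^{t+1}:=z^t+\alpha(\hat y^t-z^t).
\]
\item[Step 2.] Draw $t$ uniformly from $\{0,\dots,T-1\}$ and compute $\tilde x:=y_T(z^t)$.
\item[Step 3.] Run $T$ iterations of Algorithm~\ref{alg:fw} on $F$ from $\tilde x$, with $\lambda_k=\min\{1,|\omega_k|/(LD^2)\}$. Return the iterate $\hat x$ with the smallest computed gap.
\end{description}
\end{algorithm}

The points $z^t$ may leave $\cC$, but the evaluation oracle is called only at feasible points.

\begin{theorem}\label{th:upper}
For every problem in $\cP(L,D)$, Algorithm~\ref{alg:ml} makes at most $(J+4)T$ calls to each oracle in expectation, and
\[
\E\,F(\hat x)-\Fm\le24LD^2\,\frac{J^{1/2}}{T^{1/2}},\qquad\E\,|\omega(\hat x)|\le55LD^2\,\frac{J^{1/4}}{T^{3/4}} .
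\]
Consequently, for $k\ge80$, at most $k$ calls to each oracle suffice to find, with probability at least $5/8$, a point with error $\cO(LD^2k^{-1/2}\log k)$ and gap $\cO(LD^2k^{-3/4}\log k)$.
\end{theorem}
\begin{proof}
Each pass of Step~1 takes at most $\sum_{i\le J}2^{-i}2^i+1=J+1$ calls to each oracle in expectation. Step~2 takes $T$ calls. Step~3 takes at most $T$ LO calls and $2T$ evaluations.

Write $y^t:=y_T(z^t)$, and let $\E_t$ denote expectation conditional on $z^t$. By telescoping, $\E_t\hat y^t=y^t$. By Lemma~\ref{le:inner},
\[
\E_t\|\hat y^t-y^t\|^2\le\E_t\|\hat y^t-y_1(z^t)\|^2=\sum_{i=1}^J2^i\|y_{2^i}(z^t)-y_{2^{i-1}}(z^t)\|^2\le70JD^2 .
\]
Expanding the square, and then using $\alpha\le2$ and Lemma~\ref{le:inner}, we get
\begin{align*}
\E_t\|z^{t+1}-x^*\|^2-\|z^t-x^*\|^2&\le-2\alpha(z^t-y^t)^\top(y^t-x^*)-\alpha(2-\alpha)\|z^t-y^t\|^2+70\alpha^2JD^2\\
&\le-\frac\alpha L\bigl(F(y^t)-\Fm\bigr)+\frac{7\alpha D^2}{\sqrt T}+70\alpha^2JD^2 .
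\end{align*}
Summing over $t$ gives
\[
\E\,F(\tilde x)-\Fm\le LD^2\Bigl(\frac1{\alpha T}+70\alpha J+\frac7{\sqrt T}\Bigr)\le24LD^2\sqrt{J/T}.
\]

By~\eqref{eq:descent}, each iteration of Step~3 decreases $F$ by at least $\frac12\min\{|\omega_k|,\omega_k^2/(LD^2)\}$. Hence $F(\hat x)\le F(\tilde x)$. With $\varepsilon:=F(\tilde x)-\Fm$, we also get $|\omega(\hat x)|\le2\varepsilon/T+\sqrt{2LD^2\varepsilon/T}$. The bound on the expected gap follows from Jensen's inequality, $J\le T^3$ and $48+\sqrt{48}\le55$.

For the last claim, take the largest $J$ with $8(J+4)2^J\le k$, and abort if more than $k$ evaluations are needed. The number of LO calls never exceeds the number of evaluations. By Markov's inequality, each of the number of evaluations, the error and the gap exceeds eight times its bound with probability at most $1/8$. Finally, $J=\Theta(\log k)$ and $T=\Theta(k/\log k)$.
\end{proof}

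\section{Conclusions}\label{sec:concl}

Star-convexity of the objective gives the Frank--Wolfe algorithm its convex rates under a convex constraint, but not in the presence of a general convex term. For star-convex composite problems in high dimension, the optimal randomized rates with the LO and evaluation oracles are $k^{-1/2}$ for the error and $k^{-3/4}$ for the duality gap, up to a factor $\log k$. None of the three stepsize rules considered here attains them.

We do not know whether the logarithmic factor is necessary. The optimal deterministic rate is also open: our results place its error between $k^{-1/2}$ and $k^{-1/3}$. Finally, the objective of Example~\ref{ex:slow} is convex, while the objectives in Theorem~\ref{th:lower} are only shown to be star-convex. It would be interesting to know whether convexity of $f+g$, with $f$ non-convex, allows a rate better than $k^{-1/2}$.

\end{document}
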